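\documentclass[11pt,letterpaper]{article}
\usepackage{mathpazo,amsmath,amsthm,amssymb,fullpage,boxedminipage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mult}{\mathsf{Multiply}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\ADV}{ADV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\df}{def}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{Tight Bounds on Quantum Speed-ups for the\\ Goemans--Williamson Semidefinite Program}
\author{Claude}
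\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum query complexity of the Goemans--Williamson semidefinite program (SDP). Let the cost matrix have dimension $n$, row-sparsity $s$ and norm at most one, and let the additive error be $\delta n$. For a sufficiently small inverse polylogarithmic $\delta$, the complexity is $\tilde\Theta(n\sqrt s)$, against $\tilde\Theta(ns)$ classically. So there is no polynomial quantum speed-up in the dimension. For every small $\delta$, including constant $\delta$, we prove a lower bound of $\Omega(n^{1-\delta^c})$, with $c>0$ an absolute constant. It holds for merely estimating the value of the Max-Cut relaxation of an unweighted bounded-degree graph, and also for the Lov\'asz theta number. The previous quantum bounds were $\tilde\Omega(n^{1/3})$ and $\tilde O(n^{3/2}s^{1/2+o(1)})$.

The lower bound comes from repeatedly encrypting an input in a way that an SDP can undo but a quantum query algorithm cannot undo cheaply. Its two main ingredients are a proof that noisy parities on any graph of large girth look random to quantum algorithms, and a stable decoder for expander codes.
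\end{abstract}

\section{Introduction}

Brand\~ao and Svore \cite{BS} showed that a quantum computer can solve SDPs in time growing only as the square root of the dimension $n$ and of the number of constraints $m$. The dependence was later improved to the optimal $\sqrt n+\sqrt m$ \cite{BKL,vAG}, and the classical optimum is now known to be $n+m$ \cite{BDGV}. These bounds all carry a polynomial factor in the sizes of the primal and dual solutions relative to the error. For the relaxations used in combinatorial optimization this factor grows with $n$ and cancels the gain \cite{vAGGdW}.

Such relaxations were a main motivation of \cite{BS}, which asked whether some SDP of practical interest has a speed-up even larger than quadratic. For the best known of them, the Max-Cut relaxation of Goemans and Williamson \cite{GW}, it has remained open whether the square root in $n$ can be recovered at all. A solver need not write down a solution, and its $n$ constraints say only that a quantum state has uniform diagonal.

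In this paper we prove that it cannot be recovered. For every exponent below one there is a constant accuracy at which no quantum algorithm attains that exponent, even if it only has to estimate the optimal value. We also show that a square-root speed-up in the sparsity is available, and that it is optimal.

\subsection{The Goemans--Williamson Program}

For a real symmetric $n\times n$ matrix $C$, let
\begin{equation}\label{sdp}
\SDP(C):=\max\{\tr(CX):\ X\ge0,\ X_{ii}=1\ \ \forall i\in[n]\}.
\end{equation}
Equivalently, we maximize $\sum_{ij}C_{ij}\ip{v_i}{v_j}$ over unit vectors. Taking $C$ to be a quarter of the Laplacian of a graph $G$ gives
\[
\GW(G):=\max\sum_{ij\in E(G)}\frac{1-\ip{v_i}{v_j}}2\ \ge\ \mathrm{maxcut}(G).
\]
We also consider the Lov\'asz number $\vartheta(G)$, an upper bound on the independence number $\alpha(G)$. It is the maximum of $\sum_i\|P_i\|^2$ over a unit vector $v_0$ and vectors $P_i$ such that $\ip{P_i}{v_0}=\|P_i\|^2$ for all vertices and $\ip{P_i}{P_j}=0$ for all edges \cite{GLS}.

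Classically, the method of Arora and Kale \cite{AK} approximates $\GW(G)$ in nearly linear time. For Laplacians, quantum sparsification gives time $\tilde O(\sqrt{n|E|})$ \cite{AdW}. For general $s$-sparse $C$, Brand\~ao, Kueng and Fran\c ca \cite{BKF} reach error $\delta n\|C\|$ in quantum time $\tilde O(n^{3/2}s^{1/2+o(1)})\poly(1/\delta)$. The dependence on the accuracy was improved in \cite{ANTZ}, and exponential speed-ups for certain structured matrices were proposed in \cite{Yuan}.

The best quantum lower bound we know of is $\tilde\Omega(n^{1/3})$. It follows from the recent bound of Kayal, Sen and Szab\'o \cite{KSS} for testing bipartiteness. Linear lower bounds are known for NP-hard problems on bounded-degree graphs, both classically \cite{BOT} and quantumly \cite{AMSS}. They rest on random systems of parity equations, which SDPs cannot refute \cite{Sch}, so they do not apply to the value of a relaxation. We need instances that query algorithms cannot tell apart but the relaxation can.

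\subsection{Problem Statement}

\noindent\textit{Input Model:} We assume $\|C\|\le1$ and at most $s$ non-zero entries per row. As in \cite{BS}, access is through a sparse oracle that can be queried in superposition. Given $i\in[n]$ and $l\in[s]$, it returns the position and value of the $l$-th non-zero entry of row $i$, if there is one. For graphs it returns the $l$-th neighbor of vertex $i$.

\medskip
\noindent\textit{Output:} With probability at least $2/3$, an estimate of the optimal value with additive error $\delta n$. The lower bounds hold for this weak output, with unlimited computation between queries. Our algorithm also returns an explicit feasible solution.

\section{Results}

\subsection{Main Ideas}

We construct a partial Boolean function on $N$ bits that needs almost $N$ quantum queries, and yet is decided with a constant gap by an SDP of size $O(N)$.

The first step hides one bit $b$. Label the vertices of a fixed expander by random signs $h_u$, and write $b\,h_uh_v$ on each edge $uv$, with a little noise. An SDP recovers $b$. We show that a quantum algorithm needs a number of queries exponential in the girth. Noisy parities were used for classical lower bounds in \cite{CKK}. Our proof records queries in the manner of Zhandry \cite{Zha}, and uses the fact that a register can be erased coherently if it can be decoded from the others, which is also the mechanism of \cite{DQI}. This gives hardness $m^{c_0}$ for a gadget of size $m$, with a small $c_0>0$.

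The second step raises the exponent. Replacing each input bit of a function by a gadget would increase the size more than the hardness. Instead we mask the $N$ input bits by parities of a key of length about $N/m$, and hide only the key in gadgets. The input length doubles, and we prove that the hardness is multiplied by $m^{c_0}$. Substituting parities along an expander is Razborov's condensation technique \cite{Raz}. Iterating an amplification to push an exponent towards one is the strategy of Bun and Thaler \cite{BT}. The difficulty in our setting is that one key bit influences about $m$ inputs, and a simulation of a quantum algorithm cannot keep a history of its queries. We overcome it with a randomized decoder whose output changes in $O(1)$ positions, on average, when one position of its input changes.

The third step is a matching algorithm. We run the matrix multiplicative weight method on random sketches \cite{AK}, with the diagonal constraints bundled into one $\ell_1$ penalty \cite{BKF}. The only quantum part is an unbiased matrix-vector product. Noisy quantum products were used in a similar way for eigenvectors in \cite{CGdW}.

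\subsection{The Algorithm}

The subroutine $\Mult(v,\zeta)$ returns a random vector with mean $Cv$ and covariance at most $\zeta^2\|v\|^2I/n$. We implement it in Lemma \ref{mult}.

\begin{center}\begin{boxedminipage}{\linewidth}
\begin{algorithm}[Quantum Algorithm for Eq.~(\ref{sdp})]\label{alg}
\mbox{}

Let $\eps=\delta/6$, $\eta=\eps^3/9$, $T=\lceil9\eps^{-4}\ln n\rceil$ and $h=3\eta T/\eps$. Let $\nu$ be a small constant times $\eps^2/T$, and let $k=\lceil\nu^{-2}\rceil$, $L=\lceil h^2/\nu\rceil$, $\zeta=\nu/\sqrt{8L}$. Set $H_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Apply $I+H_t/(2L)$ a total of $L$ times to each of $k$ independent random sign vectors, replacing every product with $C$ by $\Mult(\cdot,\zeta)$.
\item Let $Y_t$ be the $n\times k$ matrix of results, scaled to Frobenius norm one. Let $\tilde\rho_t=Y_tY_t^T$.
\item Let $\sigma_i\in\{\pm1\}$ be the sign of $(\tilde\rho_t)_{ii}-1/n$, and let $\bar\sigma$ be the mean of the $\sigma_i$.
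\item Set $M_t=C-\eps^{-1}(\diag(\sigma)-\bar\sigma I)$ and $H_{t+1}=H_t+\eta M_t$.
\end{enumerate}
Output the matrix $V$ obtained by normalizing the rows of $[Y_1\cdots Y_T]$, and the sum of $\ip v{\Mult(v,\zeta)}$ over the columns $v$ of $V$.
\end{algorithm}
\end{boxedminipage}\end{center}

We prove in Section \ref{secalg}:

\begin{thm}\label{upper}
Algorithm \ref{alg} uses $n\sqrt s\,\poly(\log n,1/\delta)$ quantum queries. With probability at least $2/3$, the feasible matrix $VV^T$ has value at least $\SDP(C)-\delta n$, and the number output is within $\delta n$ of $\SDP(C)$. With exact products it is a classical algorithm using $ns\poly(\log n,1/\delta)$ operations.
\end{thm}

\subsection{Lower Bounds}

Our main result is the following. All implied constants are absolute, so $\delta$ may depend on $n$.

\begin{thm}\label{main}
There are constants $c,\delta_0,d_0>0$ such that for every large $n$ and every $0<\delta\le\delta_0$ there is a threshold $\tau$ with the following property. Any quantum algorithm that distinguishes
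\[
\mathrm{maxcut}(G)\ge\tau\qquad\text{from}\qquad \GW(G)\le\tau-3\delta n,
\]
for simple $n$-vertex graphs $G$ of maximum degree at most $d_0$, makes $\Omega(n^{1-\delta^c})$ queries. For $\delta\le(\log n)^{-1/c}$ this is $\Omega(n)$. The same holds, with another threshold, for $\alpha(G)$ and $\vartheta(G)$ in place of $\mathrm{maxcut}(G)$ and $\GW(G)$.
\end{thm}

Thus no bound of the form $n^{0.99}F(\delta)$ is possible, whatever the function $F$. The theorem applies to every relaxation lying between $\mathrm{maxcut}$ and $\GW$, such as the one with triangle inequalities or any level of the sum-of-squares hierarchy.

It also covers the output model of \cite{BS}. The norm $\|y\|_1$ of a dual solution is its objective value. Moreover, $O(\delta^{-2})$ copies of a near-optimal state $X/n$ reveal the value by Hadamard tests, so preparing a single copy is as hard up to that factor.

The next theorem shows that Algorithm \ref{alg} is optimal in $n$ and $s$ together.

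\begin{thm}\label{sparse}
There are constants $a,c,\delta_0,s_0>0$ such that the following holds for large $n$ and $s_0\le s\le n$. Estimating $\SDP(C)$ with error $\delta n$ requires
\begin{enumerate}
\item $\Omega(n\sqrt s)$ quantum queries and $\Omega(ns)$ classical queries, if $\delta\le(\log n)^{-a}$;
\item $\Omega(n^{1-\delta^c}\sqrt s)$ quantum queries, if $\delta\le\delta_0$ and $s\ge\log n$.
\end{enumerate}
\end{thm}

Both theorems are proved in Section \ref{seclower}.

\subsection{Discussion and Open Questions}

If the constraints $X_{ii}=1$ are replaced by $\tr X=n$, the program becomes an eigenvalue problem, which takes $\tilde O(\sqrt n)$ quantum queries at constant $s$ and $\delta$ \cite{BS,vAGGdW}. So the diagonal constraints remove the whole speed-up in $n$, and no better Gibbs sampler can restore it. Larger speed-ups for this program must use structure in the instance beyond sparsity. Several questions remain.

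\begin{itemize}
\item At constant $\delta$ our bounds differ by a factor of about $n^{\delta^c}$. What is the true exponent?
\item Our constant $\delta_0$ is very small and $d_0$ is very large. What happens at moderate accuracy? In particular, we do not show that a $0.878$-approximation of the Max-Cut value needs nearly linear time.
\item Does the same limit hold for the SDP relaxation of sparsest cut?
\end{itemize}

\section{Hiding One Bit}

Bits take values $\pm1$, and Boolean functions may be partial. We write $S+S'$ for the symmetric difference of two sets.

\subsection{The Adversary Bound}

An \emph{adversary matrix} for $f$ is a real symmetric matrix $\Gamma$, indexed by the domain of $f$, with $\Gamma_{xx'}=0$ whenever $f(x)=f(x')$. Let $Z_i$ be the diagonal matrix with entries $x_i$. Then $D_i\Gamma:=(\Gamma-Z_i\Gamma Z_i)/2$ keeps exactly the entries with $x_i\ne x'_i$. Define
\[
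\ADV(f):=\max_{\Gamma\neq0}\frac{\|\Gamma\|}{\max_i\|D_i\Gamma\|}.
\]
The bounded-error quantum query complexity of $f$ is $\Theta(\ADV(f))$ \cite{HLS,LMRSS}. We need the composition theorem of H\o yer, Lee and \v Spalek in the following form, and include a proof.

\begin{lem}[\cite{HLS}]\label{compose}
Let $\Gamma$ be an adversary matrix for $F(w,y)$, with $y\in\{\pm1\}^\kappa$, and let $\ADV(g)\ge G$. Then $F(w,g(z_1),\dots,g(z_\kappa))$ has an adversary matrix $\Gamma'$ with
\[
\|\Gamma'\|\ge\|\Gamma\|,\qquad\|D_{w_i}\Gamma'\|\le\|D_{w_i}\Gamma\|,\qquad\|D_{z_{j,e}}\Gamma'\|\le\|D_{y_j}\Gamma\|/G .
\]
\end{lem}

\begin{proof}
Take an adversary matrix $\Theta$ for $g$ with $\|\Theta\|=1$ and $\|D_e\Theta\|\le1/G$ for all $e$. Put
\[
\Gamma'_{(w,z),(w',z')}=\Gamma_{(w,g(z)),(w',g(z'))}\prod_j(I+\Theta)_{z_jz'_j}.
\]
The matrix $I+\Theta\ge0$ is the Gram matrix of vectors $\psi_z$ that are orthonormal within each class $g^{-1}(b)$. Hence $\ket z\mapsto\ket{g(z)}\ket{\psi_z}$ is an isometry. Applying it to every block shows that $D_{w_i}\Gamma'$ is a compression of $D_{w_i}\Gamma\otimes I$, which gives the second bound.

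In $D_{z_{j,e}}\Gamma'$ the $j$-th factor becomes $D_e\Theta$, which vanishes within classes. We may therefore replace $\Gamma$ by $D_{y_j}\Gamma$, and then replace this factor by $(I+GD_e\Theta)/G$. Since $I+GD_e\Theta\ge0$, the same argument gives the third bound.

Finally, the top singular vectors of the off-diagonal block of $\Theta$ are unit vectors $\phi_b$, supported on $g^{-1}(b)$, with $\phi_b^T(I+\Theta)\phi_{b'}=1$ for all $b,b'$. Compressing $\Gamma'$ to the vectors $\ket w\otimes\phi_{y_1}\otimes\dots\otimes\phi_{y_\kappa}$ gives $\Gamma$.
\end{proof}

\subsection{Functions Certified by an SDP}

A \emph{local system} consists of $\pm1$ variables $\xi_a$, of which $N$ are inputs, and a list of constraints. Each constraint involves at most $1000$ variables and has at least one satisfying assignment. The constant $\xi_0=1$ is regarded as belonging to every constraint.

We relax such systems as in the basic SDP of \cite{Rag}. A \emph{relaxed solution} has a unit vector $v_a$ for each variable, including $v_0$, and a distribution $\pi_q$ on the satisfying assignments of each constraint $q$. For a constraint $q$, a variable $a$ and a sign $b$, let
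\[
\df(q):=\max_{a,a'\in q}\big|\ip{v_a}{v_{a'}}-\E_{\pi_q}\xi_a\xi_{a'}\big|,\qquad\err(a,b):=|\ip{v_0}{v_a}-b| .
\]
The $\pi_q$-expectation of a polynomial of degree at most two with bounded coefficients equals the corresponding combination of inner products, up to $O(\df(q))$.

\begin{dfn}
A local system \emph{certifies} a function $f$ on $N$ bits with gap $\gamma$ if it has at most $3N$ constraints and the following hold.
\begin{enumerate}
\item If $f(x)=1$, then $x$ extends to an assignment satisfying all constraints.
\item If $f(x)=-1$, then every relaxed solution has $\sum_q\df(q)+\sum_{i=1}^N\err(i,x_i)\ge\gamma N$.
\end{enumerate}
\end{dfn}

\subsection{Noisy Parities on a Graph of Large Girth}

\begin{lem}\label{noise}
Let $(V,E)$ be a graph of girth greater than $2\ell$, where $\ell\ge1$ is an integer. For $e=uv$ let $z_e=h_uh_v\nu_e$, where the $h_u$ are uniform signs and the $\nu_e$ are signs of mean $\theta\in(0,1)$, all independent. A quantum algorithm with $T$ queries distinguishes $z$ from a uniform string with advantage at most $20T^2\theta^{\ell/2}$.
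\end{lem}

\begin{proof}
A query multiplies the basis state with index $e$ by $z_e$, and acts trivially on a null index. We purify the input. For each $\nu_e$ take a qubit in state $\ket0$, on which multiplication by $\nu_e$ is a reflection $Y_e$ with $Y_e\ket0=\theta\ket0+\sqrt{1-\theta^2}\ket1$. Index the basis states of these qubits by sets $R\subseteq E$.

In the \emph{real} run we purify $h$ in the Fourier basis, indexed by subsets of $V$. On index $e=uv$, the query $O'$ toggles $u$ and $v$ and applies $Y_e$.

In the \emph{ideal} run we write the uniform string as $z_e=r_e\nu_e$ with $r$ uniform, and purify $r$ in the Fourier basis, indexed by sets $S\subseteq E$. The query $O$ toggles $e$ and applies $Y_e$.

Let $\partial S$ be the set of vertices of odd degree in $S$, and define the linear map $F\ket{S,R}=\ket{\partial S,R}$. Then $O'F=FO$. We show that $F$ is nearly an isometry on the states of the ideal run.

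Call $(S,R)$ \emph{good} if $R\subseteq S$ and every path of length $\ell$ with at least $\ell/2$ edges in $S$ contains an edge of $R$. Let $\Pi$ project onto the good pairs.

\emph{The map $F$ is injective on good pairs.} Suppose $(S,R)$ and $(S',R)$ are good, with $\partial S=\partial S'$ and $S\ne S'$. Then $S+S'$ contains a cycle, which avoids $R$ because $R\subseteq S\cap S'$. A path of length $\ell$ on this cycle has at least half of its edges in $S$, or at least half in $S'$. This is a contradiction. So $F\Pi$ is a partial isometry.

\emph{The ideal run stays close to good pairs.} At any time its state has the form
\[
\psi=\sum_{|S|\le T}\ket{\psi_S}\ket S\otimes\prod_{e\in S}Y_e\ket\emptyset .
\]
Given $S$, the set $R$ is a subset of $S$ that omits each element independently with probability $\theta^2$. Trim a path that violates goodness so that it starts and ends with edges of $S$. There are at most $(2T)^2$ choices for its endpoints, and by the girth assumption they determine it. Hence
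\[
\|(I-\Pi)\psi\|\le\beta:=2T\theta^{\ell/2}.
\]

\emph{Comparing the runs.} For the state $\psi$ just before a query,
\[
O'F\Pi\psi-F\Pi O\psi=F(I-\Pi)O\Pi\psi-F\Pi O(I-\Pi)\psi .
\]
The last term has norm at most $\beta$. The vector $(I-\Pi)O\Pi\psi$ has norm at most $\|(I-\Pi)O\psi\|+\|(I-\Pi)\psi\|\le2\beta$. For a fixed query index $e$, it is supported on pairs $(S+\{e\},R')$ with $(S,R)$ good and $R'\in\{R,R+\{e\}\}$. The image of such a pair under $F$ determines $\partial S$ and leaves two choices for $R$. So $F$ is at most two-to-one there, and has norm at most $\sqrt2$. The error per query is therefore at most $4\beta$.

The map $F\Pi$ takes the ideal initial state to the real one, and commutes with the gates and the final measurement of the algorithm. So the final real state is within $4T\beta$ of $F\Pi\psi$, where $\psi$ is the final ideal state. The square roots of the two acceptance probabilities differ by at most $(4T+1)\beta$, and the probabilities differ by at most $10T\beta$.
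\end{proof}

\subsection{The Gadget}

We use the Ramanujan graphs $X^{401,q}$ of \cite{LPS}, for primes $q\equiv1\pmod{1604}$. They have $q(q^2-1)/2$ vertices, degree $d=402$ and girth at least $2\log_{401}q$. Every adjacency eigenvalue other than the top one has absolute value at most $2\sqrt{401}<d/10$. By the prime number theorem for progressions, for every large $m_0$ one of these graphs has between $m_0/2$ and $m_0$ edges.

Fix such a graph $(V,E)$ with $m$ edges. For $z\in\{\pm1\}^E$, set $g(z)=b$ if there is $h\in\{\pm1\}^V$ with $z_{uv}=b\,h_uh_v$ on all but at most $m/50$ edges. Both signs cannot occur. Otherwise the product $h$ of the two labelings would have $\sum_{uv\in E}h_uh_v\le-23m/25$, while the eigenvalue bound makes this sum at least $-m/10$.

\begin{lem}\label{gadget}
There is a constant $c_0\in(0,1]$ such that $\ADV(g)\ge m^{c_0}$ for large $m$. Moreover, there is a local system with inputs $\xi_e$ ($e\in E$), an output variable $\xi_y$ and at most $2m$ constraints, such that whenever $g(z)=b$:
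\begin{enumerate}
\item $z$ extends to a satisfying assignment with $\xi_y=b$;
\item every relaxed solution has $m\cdot\err(y,b)=O(\Lambda)$, where $\Lambda:=\sum_q\df(q)+\sum_e\err(e,z_e)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Hardness:} Draw $z$ as in Lemma \ref{noise}, with $\theta=0.98$ and $\ell=\Omega(\log m)$. With probability $1-o(1)$ we have $g(z)=1$ and $g(-z)=-1$. A $T$-query algorithm distinguishes each of $z$ and $-z$ from uniform with advantage at most $20T^2\theta^{\ell/2}$. So computing $g$ takes $m^{\Omega(1)}$ queries.

\textit{The system:} Each vertex $u$ gets variables $\xi_u,\xi_{u'}$, and a flag $F_{u,e}$ for each incident edge $e$. We read flags as $0/1$ values. The constraint at $u$ involves $\xi_y$ and the flags at $u$, and requires $\sum_eF_{u,e}\le d/6=67$. The constraint at $e=uv$ requires
\[
\xi_{u'}=\xi_y\xi_u,\qquad\xi_{v'}=\xi_y\xi_v,\qquad\text{and}\quad\xi_e=\xi_y\xi_u\xi_v\ \text{ if }F_{u,e}=F_{v,e}=0 .
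\]

\textit{Completeness:} Let $h$ witness $g(z)=b$, and set $\xi_u=h_u$. We must assign each exceptional edge to one of its endpoints, with at most $d/6$ edges per vertex. By Hall's theorem it suffices that every vertex set $W$ spans at most $d|W|/6$ exceptional edges. If $|W|\le|V|/5$, the expander mixing lemma shows that $W$ spans at most $\frac d2(\frac15+\frac1{10})|W|$ edges in total. If $|W|>|V|/5$, we use $m/50\le d|W|/20$.

\textit{Soundness:} Let $p=\err(y,b)/2$, and let $J=(1-b\xi_y)/2$ be the indicator of a wrong output. Put $P_u=(v_u-b\,v_{u'})/2$. On assignments satisfying the constraint at $e=uv$ we have $(\xi_u-b\xi_{u'})/2=J\xi_u$. Hence, up to errors $O(\df(e))$,
\begin{equation}\label{moments}
\|P_u\|^2\approx\|P_v\|^2\approx\E_{\pi_e}J\approx p,\qquad\ip{P_u}{P_v}\approx\E_{\pi_e}J\xi_u\xi_v .
\end{equation}
The same assignments satisfy
\[
-bz_eJ\xi_u\xi_v\ \ge\ J-2J(F_{u,e}+F_{v,e})-(1-z_e\xi_e).
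\]
The polynomial $JF_{u,e}$ has degree two, so its expectations under $\pi_e$ and $\pi_u$ agree up to $O(\df(e)+\df(u))$. Under $\pi_u$ we have $\sum_eJF_{u,e}\le dJ/6$. Summing over the edges and using $d|V|=2m$,
\[
\sum_{e=uv}-bz_e\ip{P_u}{P_v}\ \ge\ pm-\tfrac23pm-O(\Lambda).
\]
On the other hand, $-bz_e=-h_uh_v$ on all but $m/50$ edges. The eigenvalue bound and Eq.~(\ref{moments}) give
\[
-\sum_{e=uv}\ip{h_uP_u}{h_vP_v}\le\frac d{20}\sum_u\|P_u\|^2=\frac{pm}{10}+O(\Lambda),
\]
and each exceptional edge adds at most $2p+O(\df(e))$. Therefore $(\frac13-\frac1{10}-\frac1{25})pm=O(\Lambda)$.
\end{proof}

\section{Encrypting the Input with a Short Key}

Give each $i\in[N]$ a list of $100$ elements of $[\kappa]$, with repetitions allowed. For $S\subseteq[N]$, let $\cN(S)$ be the set of elements occurring in the lists of $S$. Let $a(S)$ be the set of those occurring an odd number of times, and write $a_i=a(\{i\})$. Note that $a(S+S')=a(S)+a(S')$. In this section we assume, for some $T\ge2$, that
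\begin{equation}\label{expansion}
|\cN(S)|\ge90|S|\qquad\text{whenever }|S|\le4T .
\end{equation}
For such $S$, at least $80|S|$ elements occur exactly once, so $|a(S)|\ge80|S|$.

\subsection{A Stable Decoder}

Call $U\subseteq[\kappa]$ \emph{near} if there is $S_0$ with $|S_0|<T$ and $|U+a(S_0)|<T$.

\begin{lem}\label{decoder}
There are jointly distributed random sets $\hat S(U)\subseteq[N]$, one for each near $U$, with the following properties whenever the sets involved are near.
\begin{enumerate}
\item $\hat S(\emptyset)=\emptyset$.
\item $\hat S(U+a_i)$ has the same distribution as $\hat S(U)+\{i\}$.
\item $\E\,|\hat S(U+\{j\})+\hat S(U)|\le1/5$.
\end{enumerate}
\end{lem}

\begin{proof}
We decode $U$ by a set $S$, but allow a set $B$ of coordinates to be left undecided. For $\mu\in[60,70]$ and $J\subseteq[\kappa]$ with $|J|\le1$, let $m_J(\mu)$ be the minimum of
\begin{equation}\label{cost}
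|W|-\mu|B|,\qquad W:=(U+a(S))\cup\cN(B)\cup J,
\end{equation}
over \emph{admissible} pairs $(S,B)$, meaning those with $|S|,|B|\le2T$. Each $m_J$ is piecewise linear in $\mu$. Outside finitely many values of $\mu$, which we discard, every minimizer has $|B|=-m_J'(\mu)$.

\textit{Minimizers are small.} The pair $(S_0,\emptyset)$ shows $m_J\le T+1\le2T$. By Eq.~(\ref{expansion}), the cost of an admissible pair is at least $\frac29|W|\ge20|B|$. So a minimizer has $|B|\le T/10$ and $|W|\le9T$. Since $|S+S_0|\le3T$, expansion gives $80|S+S_0|\le|a(S+S_0)|\le10T$, that is, $|S+S_0|\le T/8$. These bounds make all pairs constructed below admissible.

\textit{Minimizers are nested.} Let $(S,B)$ be a minimizer for $\emptyset$ and $(S',B')$ a minimizer for $J$, with sets $W$ and $W'$. We claim that
\begin{equation}\label{nested}
B\subseteq B'\qquad\text{and}\qquad S+S'\subseteq B' .
\end{equation}
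The proof is an uncrossing argument, as in submodular minimization \cite{Top}. Changing $S$ inside $B$ does not change $W$, and likewise for $S'$, $B'$ and $W'$. So we first make $S$ and $S'$ agree on $B\cup B'$. Their difference $\Delta=S+S'$ is then the part of the original difference outside $B\cup B'$.

Let $R=U+a(S)$ and $R'=U+a(S')$, so that $R+R'=a(\Delta)$. Let $Q=\cN(\Delta)\setminus a(\Delta)$. Every element of $Q$ occurs at least twice in the lists of $\Delta$, so
\[
|Q|+\tfrac12|a(\Delta)|\le50|\Delta| .
\]
We build one new pair for each problem.
\begin{itemize}
\item For $J$, take $(S',B\cup B'\cup\Delta)$. Its set lies in $W\cup W'\cup Q$, because $a(\Delta)\subseteq R\cup R'$.
\item For $\emptyset$, take $(S,B\cap B')$ or $(S',B\cap B')$. Their sets lie in $(W\cap W')\cup(R\setminus R')$ and $(W\cap W')\cup(R'\setminus R)$, respectively. One of them has size at most $|W\cap W'|+\frac12|a(\Delta)|$.
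\end{itemize}
The two new costs sum to at most
\[
|W|+|W'|+50|\Delta|-\mu(|B|+|B'|+|\Delta|)=m_\emptyset+m_J-(\mu-50)|\Delta| .
\]
Hence $\Delta=\emptyset$ and both new pairs are minimizers. All minimizers for $J$ have undecided sets of the same size, so $B\cup B'=B'$. This proves Eq.~(\ref{nested}).

\textit{The decoder.} Draw $\mu$ uniformly from $[60,70]$ and, independently, a uniform set $X\subseteq[N]$. Complete a minimizer $(S,B)$ to the set $(S\setminus B)\cup(X\cap B)$. Let $\hat S(U)$ be this completion for $J=\emptyset$. By Eq.~(\ref{nested}) with $J=\emptyset$, it does not depend on the choice of minimizer.

For $U=\emptyset$ the only minimizer is $(\emptyset,\emptyset)$, by expansion. This is Property 1.

The map $(S,B)\mapsto(S+\{i\},B)$ preserves the cost when $U$ is replaced by $U+a_i$. It sends minimizers of either problem to admissible pairs of the other, so it is a bijection between minimizers. Since $X+\{i\}$ is uniform, Property 2 follows.

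For Property 3, take $J=\{j\}$. The cost (\ref{cost}) is then the same for $U$ and $U+\{j\}$. Fix a minimizer $(S',B')$, with completion $\hat S'$. By Eq.~(\ref{nested}), $\hat S(U)+\hat S'\subseteq B'\setminus B$. Since $0\le m_J-m_\emptyset\le1$ for every $\mu$,
\[
\E\,|\hat S(U)+\hat S'|\le\frac1{10}\int_{60}^{70}(|B'|-|B|)\,d\mu=-\frac1{10}\int_{60}^{70}(m_J-m_\emptyset)'\,d\mu\le\frac1{10}.
\]
The same bound holds for $U+\{j\}$, and the triangle inequality completes the proof.
\end{proof}

\subsection{The Adversary Bound of the Encrypted Function}

For $f$ on $N$ bits, a ciphertext $w\in\{\pm1\}^N$ and a key $y\in\{\pm1\}^\kappa$, define
\begin{equation}\label{pad}
f^{\rm enc}(w,y):=f(x),\qquad x_i=w_i\prod_{j\in a_i}y_j .
\end{equation}

\begin{lem}\label{encrypt}
Suppose that $1\le t\le T$, that $\ADV(f)\ge t$, and that Eq.~(\ref{expansion}) holds. Then $f^{\rm enc}$ has an adversary matrix $\Gamma'$ with $\|\Gamma'\|=1$, $\|D_{w_i}\Gamma'\|\le1/T$ and $\|D_{y_j}\Gamma'\|\le1/t$ for all $i,j$.
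\end{lem}

\begin{proof}
Take an adversary matrix $\Gamma$ for $f$ with $\|\Gamma\|=1$ and $\|\Gamma-Z_i\Gamma Z_i\|\le2/t$. Write $Z^S=\prod_{i\in S}Z_i$, and for near $U$ put $\Gamma_U=\E\,Z^{\hat S(U)}\Gamma Z^{\hat S(U)}$. These matrices have norm at most one. By Lemma \ref{decoder}, whenever the indices are near,
\begin{equation}\label{blocks}
\Gamma_\emptyset=\Gamma,\qquad\Gamma_{U+a_i}=Z_i\Gamma_UZ_i,\qquad\|\Gamma_{U+\{j\}}-\Gamma_U\|\le\frac2{5t}.
\end{equation}
Set $\Gamma_U=0$ for all other $U$, and define the cutoff
\[
\varphi(U)=\max\Big\{0,\ 1-\min_S\Big(\frac{|S|}T+\frac{|U+a(S)|}t\Big)\Big\}.
\]
It satisfies $\varphi(\emptyset)=1$ and vanishes unless $U$ is near. It changes by at most $1/T$ when $a_i$ is added to $U$, and by at most $1/t$ when $\{j\}$ is added.

Parametrize the domain of $f^{\rm enc}$ by $(x,y)$, and use the Fourier basis $\ket{\chi_U}$ for $y$. Let
\[
\Gamma'=\sum_U\varphi(U)\,\Gamma_U\otimes\ket{\chi_U}\bra{\chi_U}.
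\]
This is an adversary matrix of norm one. The operator $Z_{y_j}$ shifts $U$ by $\{j\}$. The operator $Z_{w_i}$ applies $Z_i$ and shifts $U$ by $a_i$. Therefore
\begin{align*}
2\|D_{w_i}\Gamma'\|&=\max_U\|\varphi(U+a_i)\Gamma_{U+a_i}-\varphi(U)Z_i\Gamma_UZ_i\|\le\frac1T,\\
2\|D_{y_j}\Gamma'\|&=\max_U\|\varphi(U+\{j\})\Gamma_{U+\{j\}}-\varphi(U)\Gamma_U\|\le\frac1t+\frac2{5t}.
\end{align*}
Here we use Eq.~(\ref{blocks}) when both values of $\varphi$ are positive. If one of them is zero, the bound on the change of $\varphi$ suffices.
\end{proof}

Suitable lists exist by a standard random construction, given in Appendix \ref{applists}.

\begin{lem}\label{lists}
For large $m$, $N\ge m$ and $\kappa=\lfloor N/m\rfloor$, there are lists in which each $j\in[\kappa]$ occurs at most $400m$ times in total, and $|\cN(S)|\ge90|S|$ whenever $|S|\le4N/m^3$.
\end{lem}

\section{The Lower Bounds: Amplification and Reductions}\label{seclower}

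We now iterate the encryption, hiding each key in gadgets.

\begin{thm}\label{amplify}
There are constants $c_1\in(0,1)$ and $K\ge2$ such that for all integers $N_0\ge1$ and $r\ge0$ there is a function $f_r$ on $N=2^rN_0$ bits that is certified with gap $K^{-r}$ and has
\[
\frac N{\ADV(f_r)}\le\max\big\{K,\ N_0^{(1-c_1)^r}\big\}.
\]
\end{thm}

\begin{proof}
Define $f_0$ on the two constant strings by $f_0(b,\dots,b)=b$. It has $\ADV(f_0)=1$, and the constraints $\xi_i=1$ certify it with gap one.

Suppose $f$ has $N$ bits, is certified with gap $\gamma$, and has $t=\ADV(f)\ge1$. Let $u=N/t$, and let $u_0$ be a large constant. We construct $f'$ on $2N$ bits, certified with gap $\Omega(\gamma)$, such that
\begin{equation}\label{step}
u':=2N/\ADV(f')\le\max\{2u_0,\ u^{1-c_1}\}.
\end{equation}
The theorem then follows by induction. If $u<u_0$, we add $N$ unused inputs. So assume $u\ge u_0$.

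\textit{Hardness:} Choose a gadget $g$ with $m\in[u^{1/4}/2,u^{1/4}]$ edges, and take the lists of Lemma \ref{lists}. Define
\[
f'(w,z_1,\dots,z_\kappa)=f^{\rm enc}(w,g(z_1),\dots,g(z_\kappa)).
\]
This function has $N+\kappa m\le2N$ inputs, and we add unused ones to reach $2N$. Put $T=tm^{c_0}$. Then $2\le T\le Nm/u\le N/m^3$, so Eq.~(\ref{expansion}) holds. Lemmas \ref{encrypt}, \ref{gadget} and \ref{compose} give $\ADV(f')\ge T$. Hence $u'\le2u/m^{c_0}\le u^{1-c_0/5}$ for large $u_0$. This is Eq.~(\ref{step}) with $c_1=c_0/5$.

\textit{Certification:} Keep the system for $f$, whose inputs now become internal variables. Add one copy of the gadget system for each key bit, and the $N$ parity constraints of Eq.~(\ref{pad}). There are at most $3N+2\kappa m+N\le6N$ constraints. Completeness follows from that of the parts.

For soundness, let $f'(w,z)=-1$, and let $y$ and $x$ be the true key and plaintext. We abbreviate by $\err(x_i)$ the error of the variable for $x_i$ relative to its true value, and similarly for the other variables. In an assignment satisfying the $i$-th parity constraint $q_i$, the plaintext bit can be wrong only if another variable of $q_i$ is wrong. A union bound under $\pi_{q_i}$ gives
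\[
\err(x_i)\le\err(w_i)+\sum_{j\in a_i}\err(y_j)+O(\df(q_i)).
\]
Each $j$ occurs at most $400m$ times, and Lemma \ref{gadget} bounds $m\cdot\err(y_j)$. Summing over $i$,
\[
\sum_i\err(x_i)=O\Big(\sum_{\text{new }q}\df(q)+\sum_i\err(w_i)+\sum_{j,e}\err(z_{j,e})\Big).
\]
Since $f(x)=-1$, the left side plus the defects of the old constraints is at least $\gamma N$. So the new system has gap $\Omega(\gamma)$.
\end{proof}

To pass to SDPs we use the next lemma, proved in Appendix \ref{appforms}. A \emph{form} is a signed sum $\ell(v)=\sum_o\pm v_o$ over at least two and at most $O(1)$ distinct indices.

\begin{lem}\label{forms}
Let $f$ on $N$ bits be certified with gap $\gamma$. There are $O(N)$ forms on $O(N)$ indices, each index lying in at least one and at most $O(1)$ forms, with the following properties. Exactly $N$ forms depend on $x$, namely $v_{p_i}-x_iv_{q_i}$, for $2N$ distinct indices $p_i,q_i$. No other form contains both some $p_i$ and some $q_j$. Moreover, with $W_x(v):=\sum_\ell\|\ell(v)\|^2$:
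\begin{enumerate}
\item if $f(x)=1$, then $W_x$ vanishes on a $\pm1$ assignment with all $v_{q_i}=1$;
\item if $f(x)=-1$, then $W_x(v)=\Omega(\gamma^2N)$ for all unit vectors $v_o$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{forms} to $f_r$, with $\gamma=K^{-r}$.

\textit{Max-Cut:} Take a vertex for each index. For each term $\pm v_o$ of each form, add a path $o,o',o''$ with two new vertices. Represent the term by $o'$ if its sign is negative, and by $o''$ otherwise. Join the representatives of each form into a clique.

The resulting graph $G_x$ is simple, with $O(N)$ vertices and bounded degree. Each adjacency list depends on at most one bit of $x$. Counting the path edges as cliques of size two, $G_x$ is an edge-disjoint union of cliques $A$. Its objective is therefore
\[
\tau-\frac14\sum_A\Big\|\sum_{u\in A}v_u\Big\|^2,\qquad\tau:=\frac14\sum_A|A|^2,
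\]
where $\tau$ does not depend on $x$. If $f_r(x)=1$, the assignment of Lemma \ref{forms} extends to a cut of size $\tau$. Each $\ell(v)$ is a signed sum of the sum over its clique and sums over its own path edges. Hence $W_x(v)=O(\sum_A\|\sum_{u\in A}v_u\|^2)$. If $f_r(x)=-1$, it follows that $\GW(G_x)\le\tau-\Omega(\gamma^2N)$.

\textit{The Lov\'asz number:} We use the conflict graph of \cite{FGLSS}. Its vertices are the pairs $(\ell,\omega)$, where $\omega$ gives the terms of $\ell$ values $\pm1$ that sum to zero. Such a pair induces a value $\omega(o)$ for each index $o$ of $\ell$. Two vertices are adjacent if they induce different values on some index. There are $O(N)$ vertices, the degree is bounded, and each adjacency list depends on $O(1)$ bits of $x$. Let $\tau$ be the number of forms. If $f_r(x)=1$, there is an independent set of size $\tau$.

Now take optimal vectors $P_{\ell,\omega}$ for $\vartheta$. For fixed $\ell$ they are orthogonal. Put
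\[
P_\ell=\sum_\omega P_{\ell,\omega},\qquad v_{\ell,o}=\sum_\omega\omega(o)P_{\ell,\omega},\qquad\eps_\ell=1-\|P_\ell\|^2=\|v_0-P_\ell\|^2 .
\]
Then $\sum_\ell\eps_\ell=\tau-\vartheta$. The form $\ell$ vanishes on the vectors $v_{\ell,o}$, which have squared norm $1-\eps_\ell$. If $o$ lies in both $\ell$ and $\ell'$, orthogonality of conflicting pairs gives
\[
\|v_{\ell,o}-v_{\ell',o}\|=\|P_\ell-P_{\ell'}\|\le\sqrt{\eps_\ell}+\sqrt{\eps_{\ell'}} .
\]
Let $v_o$ be a unit vector closest to one of the $v_{\ell,o}$. Then $W_x(v)=O(\sum_\ell\eps_\ell)$. So $\vartheta\le\tau-\Omega(\gamma^2N)$ if $f_r(x)=-1$.

\textit{Parameters:} We will take $N=\Theta(n)$ and pad with isolated vertices, which shifts $\alpha$ and $\vartheta$ equally. Both gaps are then at least $c_2K^{-2r}n$ for a constant $c_2\in(0,1]$. Take the largest $r$ with $c_2K^{-2r}\ge3\delta$. For suitable $c$ and $\delta_0$ we have $(1-c_1)^r\le\delta^c$.

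We may assume $\delta\ge(\log n)^{-1/c}$, since the claimed bound is already linear there. Then $2^r$ is polylogarithmic in $n$, so a suitable $N_0$ exists. A query to the graph costs $O(1)$ queries to $x$, and $\ADV(f_r)=\Omega(n^{1-\delta^c})$ by Theorem \ref{amplify}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
We spread each bit $x_i$ over a row of a matrix of small norm. Take $N=\Theta(n)$ to be a power of two. Let $\sigma=\Theta(s)$ be the largest power of four not exceeding $\min\{s/2,N\}$. Let $\mathrm{maj}(z)=b$ for $z\in\{\pm1\}^\sigma$ with $\sum_jz_j=b\sqrt\sigma$. This gap-majority function needs $\Omega(\sqrt\sigma)$ quantum queries \cite{NW} and, by the standard sampling bound, $\Omega(\sigma)$ classical queries.

Consider an input $(z_1,\dots,z_N)$ of $f_r\circ\mathrm{maj}$, with $x_i=\mathrm{maj}(z_i)$. Let $B$ be the $N\times N$ block-diagonal matrix, with blocks of size $\sigma$, whose $i$-th row holds an independent random permutation of $z_i/\sqrt\sigma$. Its row sums are the $x_i$.

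Each block of $\E B$ has norm one. The entries of a row are negatively associated \cite{JP}, so Hoeffding's bound applies when the coefficients within each row have a common sign. Fix unit vectors $u,u'$ supported on one block. Splitting $u'$ into its positive and negative parts gives $\Pr[u^T(B-\E B)u'>\lambda]\le2e^{-\sigma\lambda^2/8}$. A union bound over the blocks and over $1/4$-nets of size $9^\sigma$ shows that, with probability at least $0.99$,
\[
\|B\|\le\beta:=\Theta\big(1+\sqrt{(\log n)/\sigma}\big).
\]

Fix a bounded-degree spectral expander $H$ on $[N]$, and define
\[
W'(v)=W_x(v)-2\sum_{i,j}(B-\diag x)_{ij}\ip{v_{p_i}}{v_{q_j}}+\Lambda\sum_{ij\in E(H)}\|v_{q_i}-v_{q_j}\|^2 .
\]
The terms containing $x$ cancel, so $W'$ depends on the input only through $B$. The rows of $B-\diag x$ sum to zero. Hence, if $f_r(x)=1$, the assignment of Lemma \ref{forms} has $W'=0$. For arbitrary unit vectors, let $D^2=\sum_i\|v_{q_i}-\bar v\|^2$, where $\bar v$ is the mean of the $v_{q_i}$. Then
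\[
W'(v)\ge W_x(v)-2(\beta+1)\sqrt N D+\Omega(\Lambda D^2)\ge W_x(v)-O(\beta^2N/\Lambda).
\]
Let $\Lambda$ be a large constant times $\beta^2/\gamma^2$. Then $\min W'=\Omega(\gamma^2N)$ whenever $f_r(x)=-1$.

The matrix of the quadratic form $-W'$ has norm $O(\Lambda)$ and sparsity $\sigma+O(1)\le s$. Its non-zero positions are fixed, and each entry depends on at most one input bit. Divide it by this norm bound and pad it with zeros to obtain $C$. An estimate of $\SDP(C)$ with error $c_3\gamma^4n/\beta^2$, for a small constant $c_3$, then computes $f_r\circ\mathrm{maj}$ with bounded error. By Lemma \ref{compose}, this takes $\Omega(\ADV(f_r)\sqrt s)$ quantum queries.

If $s\ge\log n$, then $\beta=O(1)$. Taking the largest $r$ that the accuracy allows gives part 2, as in the previous proof.

For part 1, take $r=O(\log\log n)$ with $(1-c_1)^r\le1/\log n$. Then $\ADV(f_r)=\Omega(N)$ and $\beta^2/\gamma^4$ is polylogarithmic, which gives the quantum bound. The randomized query complexity $\mathrm R(f_r)$ is then also $\Theta(N)$. Theorem 2.1 of \cite{CKM} states that $\mathrm R(f\circ g)=\Omega(\mathrm R(f)\mathrm R(g))$ for all partial $g$, whenever $f$ is a partial function on $N$ bits with $\mathrm R(f)=\Theta(N)$. This gives the classical bound.
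\end{proof}

\section{The Quantum Algorithm: Correctness and Complexity}\label{secalg}

\begin{lem}\label{mult}
For a known vector $v$ and $\zeta\in(0,1]$, $\Mult(v,\zeta)$ can be implemented with $\tilde O(n\sqrt s/\zeta)$ queries in expectation.
\end{lem}

\begin{proof}
We use the theorem of Kothari and O'Donnell \cite{KO}. Given a circuit that samples a real random variable of unknown standard deviation $\sigma$, their algorithm uses it $O(q)$ times and estimates the mean within $\sigma/q$ with probability $2/3$.

Fix a row $i$. Let $X=sC_{ij}v_j$ for a uniformly random one of its $s$ list positions, with $X=0$ at an empty position. Then $\E X=(Cv)_i$ and $\E X^2=s\alpha_i^2$, where $\alpha_i^2=\sum_jC_{ij}^2v_j^2$. Since $\E X^4\le s(\E X^2)^2$, we can find $\alpha_i$ within a constant factor with $O(\sqrt s)$ queries. We then estimate $\E X$ within $\tau/2$ with $O(1+\sqrt s\alpha_i/\tau)$ queries, or read the row if that is cheaper. Take medians in both steps, and clip the result to $[-\|v\|,\|v\|]$. For $\tau\ge\|v\|/\poly(n/\zeta)$, this gives mean squared error at most $\tau^2$ at expected cost $\tilde O(\sqrt s(1+\alpha_i/\tau))$.

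We remove the bias by multilevel sampling, as in \cite{SZ}. Let $l_*=\lceil\log_2s\rceil$. For $l<l_*$ let $X_l$ be the estimator with accuracy $2^{-l}\tau$, and let $X_{l_*}$ be the exact value. Draw independent $b_l\in\{0,1\}$ of mean $2^{-l}$, and output
\[
X_0+\sum_{l=1}^{l_*}2^lb_l(X_l-X_{l-1}),
\]
evaluating only the terms needed. The mean is $(Cv)_i$. The standard deviation is at most $\tau+\sum_{l\ge1}2^{l/2}\cdot3\cdot2^{-l}\tau\le9\tau$. The expected cost is still $\tilde O(\sqrt s(1+\alpha_i/\tau))$.

Treat the rows independently, with $\tau=\zeta\|v\|/(9\sqrt n)$. The columns of $C$ have norm at most one, so $\sum_i\alpha_i\le\sqrt n\|v\|$. Summing the costs proves the lemma.
\end{proof}

\begin{lem}\label{sketch}
Let $\rho_t=e^{H_t}/\tr e^{H_t}$. Conditioned on the earlier rounds, with probability at least $1-1/(20T)$,
\[
\|\diag(\tilde\rho_t-\rho_t)\|_1+|\tr C(\tilde\rho_t-\rho_t)|\le\eps^2 .
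\]
\end{lem}

\begin{proof}
We have $\|M_t\|\le3/\eps$, so $\|H_t\|\le h\le L$. The matrix $P=I+H_t/(2L)$ satisfies $P\ge I/2$. It is a known diagonal matrix plus a multiple of $C$ with coefficient at most one. Let $Z=\tr P^{2L}$. Comparing eigenvalues gives $\|P^{2L}/Z-\rho_t\|_1=O(h^2/L)=O(\nu)$.

A column evolves as $u_{j+1}=Pu_j+e_j$. Given the past, $e_j$ has mean zero and covariance at most $\zeta^2\|u_j\|^2I/n$. Suppose inductively that $\E\|u_l\|^2\le2\tr P^{2l}$ for all $l<j$. Chebyshev's sum inequality gives $\tr P^a\tr P^b\le n\tr P^{a+b}$ for $a,b\ge0$. The errors $e_l$ are uncorrelated, so for $j\le L$,
\[
\E\|u_j-P^ju_0\|^2\le\frac{\zeta^2}n\sum_{l<j}2\tr P^{2l}\,\tr P^{2(j-1-l)}\le2j\zeta^2\tr P^{2j-2}\le\nu^2\tr P^{2j}.
\]
This also gives $\E\|u_j\|^2\le(1+\nu^2)\tr P^{2j}$, which completes the induction.

Let $Y$ and $Y_*$ have the $k$ columns $u_L/\sqrt k$ and $P^Lu_0/\sqrt k$, respectively. By Cauchy--Schwarz, $\E\|YY^T-Y_*Y_*^T\|_1\le3\nu Z$.

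For a symmetric matrix $A$, the variance of $u_0^TAu_0$ is at most $2\|A\|_F^2$. So $(Y_*Y_*^T)_{ii}$ has mean $(P^{2L})_{ii}$ and standard deviation at most $\sqrt2\nu(P^{2L})_{ii}$. Likewise, $\tr CY_*Y_*^T$ has mean $\tr CP^{2L}$ and standard deviation at most $\sqrt2\nu Z$.

Thus the error in the statement has expectation $O(\nu)$ if $\tilde\rho_t$ is replaced by $YY^T/Z$. In particular the trace of $YY^T/Z$ deviates from one by $O(\nu)$ in expectation, so the same bound holds for $\tilde\rho_t$. The claim follows from Markov's inequality and the choice of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\textit{Correctness:} With probability at least $0.95$, Lemma \ref{sketch} holds in every round. The matrix multiplicative weight bound \cite{AK} states that if $\|M_t\|\le\omega$ and $\eta\omega\le1$, then
\[
\frac1T\sum_t\tr M_t\rho_t\ge\lambda_{\max}\Big(\frac1T\sum_tM_t\Big)-\eta\omega^2-\frac{\ln n}{\eta T}.
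\]
Every feasible $X$ has $\tr M_tX=\tr CX$. With $\omega=3/\eps$, the right side is therefore at least $\SDP(C)/n-2\eps$.

Define the concave function $\Phi(\rho)=\tr C\rho-\Delta(\rho)/\eps$, where $\Delta(\rho)=\sum_i|\rho_{ii}-1/n|$. By the choice of signs and Lemma \ref{sketch},
\[
\Phi(\tilde\rho_t)=\tr M_t\tilde\rho_t\ge\tr M_t\rho_t-2\eps .
\]
So the average $\bar\rho$ of the $\tilde\rho_t$ has $\Phi(\bar\rho)\ge\SDP(C)/n-4\eps$.

Write $n\bar\rho=UU^T$ with $U=\sqrt{n/T}\,[Y_1\cdots Y_T]$, and let $\Delta=\Delta(\bar\rho)$. The matrix $V$ is $U$ with normalized rows, a zero row being replaced by any unit vector. Since $(a-1)^2\le|a^2-1|$ for $a\ge0$, we have $\|U-V\|_F^2\le n\Delta$. Also $\|U\|_F=\|V\|_F=\sqrt n$. Hence
\[
\frac{\tr CVV^T}n\ge\tr C\bar\rho-2\sqrt\Delta=\Phi(\bar\rho)+\frac\Delta\eps-2\sqrt\Delta\ge\frac{\SDP(C)}n-5\eps .
\]
The final estimate of $\tr CVV^T$ is unbiased, with standard deviation at most $\zeta n$. It is within $\eps n$ with probability at least $0.95$.

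\textit{Complexity:} There are $Tk(L+1)=\poly(\log n,1/\delta)$ calls to $\Mult$, and $1/\zeta$ is also polynomial in $\log n$ and $1/\delta$. Lemma \ref{mult} bounds the expected number of queries. Stopping at $20$ times this bound adds at most $0.05$ to the failure probability. Classically, each product costs $O(ns)$.
\end{proof}

\appendix

\section{Reduction to a Sparse Sum of Squares}\label{appforms}

\begin{proof}[Proof of Lemma \ref{forms}]
For each constraint $q$, add a variable for each satisfying assignment $\omega$ and for each pair $\{\omega,\omega'\}$ of distinct satisfying assignments. Write $P_\omega=(v_0+v_\omega)/2$ and $P_{\omega\omega'}=(v_0+v_{\omega\omega'})/2$. Impose the equations
\[
\sum_\omega\omega_aP_\omega=v_a\quad(a\in q,\text{ including }a=0),\qquad P_\omega+P_{\omega'}=P_{\omega\omega'} .
\]
For each input, impose $v_i-x_iv_0=0$. There are $O(N)$ equations. A satisfying assignment gives a $\pm1$ solution with $v_0=1$, in which $P_\omega$ is the indicator that the variables of $q$ take the values $\omega$.

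Conversely, take any unit vectors, and let $\eps_q$ be the sum of the norms of the residuals of the equations for $q$. Each vector $P$ above satisfies $\|P\|^2=\ip P{v_0}$. Applying this to $P_\omega$, $P_{\omega'}$ and $P_{\omega\omega'}$ gives $\ip{P_\omega}{P_{\omega'}}=O(\eps_q)$. Hence
\[
\ip{v_a}{v_{a'}}=\sum_\omega\omega_a\omega_{a'}\|P_\omega\|^2+O(\eps_q)\qquad(a,a'\in q).
\]
The case $a=a'=0$ shows that the weights $\|P_\omega\|^2$ sum to $1+O(\eps_q)$. Normalizing them gives a distribution $\pi_q$ with $\df(q)=O(\eps_q)$. (If they sum to less than $1/2$, then $\eps_q=\Omega(1)$ and any distribution will do.) Also $\err(i,x_i)\le\|v_i-x_iv_0\|$. So if $f(x)=-1$, the residual norms sum to $\Omega(\gamma N)$. By Cauchy--Schwarz, their squares sum to $\Omega(\gamma^2N)$.

It remains to bound the number of occurrences of each variable, which we do as in \cite{PY}. Double the equations of the constraints, and write each residual as a sum of $O(1)$ terms $\pm v_a$. Give every term, including those of the input equations, its own index. The indices in the $i$-th input equation are $p_i$ and $q_i$. On the indices of each variable place a bounded-degree spectral expander, and add the form $v_o-v_{o'}$ for each of its edges. The structural claims and the case $f(x)=1$ are immediate.

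Given unit vectors for the indices, let $v_a$ be the vector, among those for the indices of $a$, that is closest to their mean. By the spectral gap, $\sum_o\|v_o-v_a\|^2$ over these indices is at most a constant times the contribution of their expander to $W_x$. So the squared residuals of the vectors $v_a$ sum to $O(W_x(v))$. This proves the case $f(x)=-1$.
\end{proof}

\section{Existence of the Lists}\label{applists}

\begin{proof}[Proof of Lemma \ref{lists}]
Give each $j\in[\kappa]$ a set of $400m$ slots. Since $\kappa\ge N/(2m)$, there are at least $200N$ slots. Fill the $100N$ list positions by a uniformly random injection into the slots.

Fix $S$ of size $k\le4N/m^3$, and reveal its $100k$ positions one at a time. At least half of the slots are always free. So each position repeats an earlier element with conditional probability at most
\[
200k/\kappa\le400km/N\le640(k/N)^{2/3}.
\]
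Expansion fails for $S$ only if there are at least $10k$ repeats. The probability that it fails for some set of size $k$ is therefore at most
\[
(eN/k)^k\,2^{100k}\big(640(k/N)^{2/3}\big)^{10k}=\big(O(1)\cdot(k/N)^{17/3}\big)^k\le4^{-k}
\]
for large $m$. The sum over $k\ge1$ is less than one.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{vAG} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. arXiv:1804.05058.
\bibitem{vAGGdW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4, 230, 2020.
\bibitem{AMSS} S.~Apers, F.~Magniez, S.~Sen and D.~Szab\'o. Quantum property testing in sparse directed graphs. RANDOM 2025.
\bibitem{AdW} S.~Apers and R.~de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.
\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J.~ACM} 63, 2016.
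\bibitem{ANTZ} B.~Augustino, G.~Nannicini, T.~Terlaky and L.~Zuluaga. Solving the semidefinite relaxation of QUBOs in matrix multiplication time, and faster with a quantum computer. arXiv:2301.04237.
\bibitem{BOT} A.~Bogdanov, K.~Obata and L.~Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS 2002.
\bibitem{BDGV} F.~Brand\~ao, A.~Dalzell, A.~Gily\'en and F.~Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.
\bibitem{BKL} F.~Brand\~ao, A.~Kalev, T.~Li, C.~Lin, K.~Svore and X.~Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. arXiv:1710.02581.
\bibitem{BKF} F.~Brand\~ao, R.~Kueng and D.~Stilck Fran\c ca. Faster quantum and classical SDP approximations for quadratic binary optimization. \emph{Quantum} 6, 625, 2022.
\bibitem{BS} F.~Brand\~ao and K.~Svore. Quantum speed-ups for semidefinite programming. arXiv:1609.05537.
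\bibitem{BT} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. FOCS 2017.
\bibitem{CKM} S.~Chakraborty, C.~Kayal, R.~Mittal, M.~Paraashar, S.~Sanyal and N.~Saurabh. On the composition of randomized query complexity and approximate degree. arXiv:2307.03900.
\bibitem{CGdW} Y.~Chen, A.~Gily\'en and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA 2025.
\bibitem{CKK} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar and Y.~Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J.~ACM} 43, 1996.
\bibitem{GW} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J.~ACM} 42, 1995.
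\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HLS} P.~H\o yer, T.~Lee and R.~\v Spalek. Negative weights make adversaries stronger. STOC 2007.
\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann.~Statist.} 11, 1983.
\bibitem{DQI} S.~Jordan et al. Optimization by decoded quantum interferometry. arXiv:2408.08292.
\bibitem{KSS} C.~Kayal, S.~Sen and D.~Szab\'o. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.
\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~Reichardt, R.~\v Spalek and M.~Szegedy. Quantum query complexity of state conversion. FOCS 2011.
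\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem{NW} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J.~Comput.~Syst.~Sci.} 43, 1991.
\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.
\bibitem{Raz} A.~Razborov. A new kind of tradeoffs in propositional proof complexity. \emph{J.~ACM} 63, 2016.
\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.
\bibitem{SZ} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. NeurIPS 2023.
\bibitem{Top} D.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper.~Res.} 26, 1978.
\bibitem{Yuan} H.~Yuan, D.~Stilck Fran\c ca, I.~Luchnikov, E.~Tiunov, T.~Haug and L.~Aolita. Exponential speed-ups for structured Goemans--Williamson relaxations via quantum Gibbs states and Pauli sparsity. arXiv:2510.08292.
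\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\end{thebibliography}

\end{document}
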